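# Midpoint Selection by Min-Sum Loopy Belief Propagation in a Block Interpolation Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

This work determines which interpolation Min-Sum Loopy Belief Propagation (LBP) chooses when the boundary of an $N\times N$ Ising block supports two competing ones. For all but an $O(1/N)$ fraction of two-run boundaries, the messages converge within $5N$ iterations to a limit given by an explicit rule. The rule compares distances to the midpoints of the sides, rather than numbers of odd bonds. As $N\to\infty$, it gives the exact local solutions for a fraction $231/256$ of the two-run boundaries and wrong signs for the remaining $25/256$. For arbitrary boundaries, twenty pixels, or sixteen if $N$ is odd, can dictate the sign of the output at every site.

## 1 Introduction

This paper studies how Min-Sum LBP chooses between competing interpolations of a block in the uniform Ising model. The task is to color a square block black and white, given its boundary, so as to minimize the number of *odd bonds*, the edges whose endpoints differ. Min-Sum LBP estimates the *local solution* at each site, which is the optimal cost with the site white minus the optimal cost with the site black.

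Wang, Reyes and Neuhoff [1] proved that these estimates are exact after $2N$ iterations when the boundary has one run of each color. With two runs of each color there is a decision to make: the interpolation can join the two black runs, or it can join the two white runs. Both choices may be fixed points of the message passing. We ask what decides between them.

Earlier work does not answer this. MAP configurations for two-run boundaries were found in [2, 3] by combinatorial arguments. Weiss and Freeman [4] showed that fixed points of LBP are optimal against certain restricted changes. Tarlow et al. [5] showed that a binary submodular model can have both optimal and suboptimal fixed points, and designed a schedule with damping that reaches an optimal one. Koehler [6] proved convergence of Sum-Product for ferromagnets whose external fields all have one sign, which excludes a two-colored boundary. To our knowledge, the fixed point reached by the standard algorithm has not been identified for boundaries with more than one run.

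Theorem 6 identifies it for asymptotically all two-run boundaries. The algorithm does not compare the costs of the two choices. The outcome is decided by where the runs end relative to the midpoints of the four sides. This agrees with the optimal choice most of the time, and the limiting fraction of disagreements is exactly $25/256$. Theorem 7 shows that the midpoints have the same power on every boundary: a bounded number of pixels can outvote all the others.

Our starting point is the Forward Convergence Lemma of [1]. That lemma holds for any initial messages, so it cannot by itself distinguish between two fixed points. We therefore follow the transient. We construct waves of messages, some of which last for only two iterations, and show that their collisions create a stripe that can never be erased. Such stripes are familiar as frozen states of zero-temperature Ising dynamics [7].

Section 2 sets up the problem. Section 3 computes the local solutions and states the results. Section 4 develops the lemmas on waves and stripes, and Sections 5 and 6 prove the results.

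## 2 Background and Problem Formulation

### 2.1 Blocks, chords, and odd bonds

Let $\Lambda=\{-\frac{N-1}{2},-\frac{N-3}{2},\dots,\frac{N-1}{2}\}$, and let $B=\Lambda^2$ have the 4-neighbor topology. Put $\rho=0$ if $N$ is odd and $\rho=\frac12$ if $N$ is even, so that $\Lambda\subset\mathbb Z+\rho$. The points of $B$ are *sites*. The $4N$ outside points adjacent to $B$ are *pixels* and form the boundary $\partial B$. We name a top or bottom pixel by its abscissa, and a left or right pixel by its ordinate.

Each pixel $j$ has a given color $x_j$, with $+1$ for black and $-1$ for white. A *global solution* is a coloring of $B$ with the fewest odd bonds, counting the edges to pixels. Let $O_i^*(\pm1)$ be the fewest odd bonds possible when $x_i=\pm1$. The local solution at $i$ is
$$o_i^*=O_i^*(-1)-O_i^*(+1).$$

Read the pixels in cyclic order. A *run* is a maximal arc of one color, and a *change* is a place where two runs meet. An *$r$-run boundary* has $2r$ changes. The *offset* of a change is its distance from the midpoint of its side. A change at a corner has offset $N/2$.

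A *chord* is a row or column together with the pixels at its two ends. It is *black* or *white* if both ends have that color, and *mixed* otherwise. Every edge lies in exactly one chord. In a coloring, the *excess* of a chord is its number of odd bonds, less one if the chord is mixed. Excesses are nonnegative and even, and
$$\#\{\text{odd bonds}\}=\#\{\text{mixed chords}\}+\text{total excess}.\tag{1}$$

### 2.2 Belief Propagation

We use the difference messages of [1]. A pixel $j$ always sends $m^n_{j\to i}=x_j$. For a site $j$,
$$m^0_{j\to i}=0,\qquad m^{n+1}_{j\to i}=\operatorname{sign}\sum_{k\in\partial j\setminus i}m^n_{k\to j},$$
where $\operatorname{sign}0=0$. The estimate of $o_i^*$ is $\hat o^n_i=\sum_{j\in\partial i}m^n_{j\to i}$. The dynamics commutes with the symmetries of the square and with exchanging the colors. We use rotated and reflected versions of our statements freely.

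At iteration $n$, we say that site $i$ *receives* $m^n_{j\to i}$ from $j$ and *sends* $m^{n+1}_{i\to j}$ to $j$. A site *fires* if it sends $+1$ in all four directions. Most of our arguments use the following *voting rule*.

> A site that receives $+1$ from two neighbors sends $+1$ to the other two. A site that receives $+1$ from three neighbors fires.

**Lemma 1 (Forward Convergence [1]).** *Let $i$ lie in a rectangle $R\subseteq B$, at $\ell^1$-distance $d$ from its southwest corner site. Consider the arc of $\partial R$ from the bottom end of the column of $i$, around that corner, to the left end of the row of $i$. If every message entering $R$ from this arc is $\sigma=\pm1$ from iteration $n_0$ on, then $i$ receives $\sigma$ from the south and west from iteration $n_0+d$ on.*

*Proof.* Use the voting rule and induction on $d$. ∎

## 3 Separating chords and local solutions

We first need a version of the main result of [1] for rectangles and arbitrary starting messages. Let $R\subseteq B$ be a rectangle with a one-run boundary. For $i\in R$, let $\kappa(i)$ be the sign of the sum of the four ends of the two chords of $R$ through $i$. On $\partial R$, let $\kappa$ be the given color. Define
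$$f(i)=\kappa(i)\,(4-2k_i),\qquad k_i=\#\{j\in\partial i:\kappa(j)\ne\kappa(i)\}.\tag{2}$$

**Lemma 2 (One-run rectangles).** *The local solutions of $R$ are given by $f$, and its global solutions have no excess. Suppose the messages entering $R$ equal its boundary colors from iteration $n_0$ on. Then from iteration $n_0+2N$ on, the messages sent from $R$ are constant, the estimates equal $f$, and every site with $\kappa=1$ fires.*

*Proof.* There are only two changes, so no black chord crosses a white one. Hence $\kappa(i)=\pm1$ exactly when $i$ lies on a chord of that color. The boundary arc on one side of such a chord has a single color, so $k_i\le1$.

The function $\kappa$ is constant along black and white chords. It is monotone along a mixed chord, because the arcs on the two sides of that chord have one change each. Replacing the zeros of $\kappa$ all by $+1$, or all by $-1$, therefore gives a coloring with no excess. Thus $o_i^*=0$ when $\kappa(i)=0$.

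Now let $i$ lie on a black column, the other cases being symmetric. Flipping $i$ in the second of these colorings costs $4-2k_i$. Any coloring with $i$ white has excess at least $2$ on the column of $i$. Suppose that $k_i=0$ and that the row of $i$ has no excess. Then this row is white from $i$ to one of its ends, so it is not a black chord, and some horizontal neighbor $j$ of $i$ is white. Since $\kappa(j)=1$, this neighbor is a site on a black column, which also has excess. So the excess is at least $4$ whenever $k_i=0$, and $o_i^*=f(i)$.

For the messages, the two chords through $i$ cut $\partial R$ into four arcs, to which we apply Lemma 1. If $\kappa(i)=0$, one arc is black and the opposite arc is white. Then $i$ has estimate $0$ and sends in each direction the color of the chord end behind it. If $i$ lies on a black column, say with a black arc to its left, then $i$ receives $+1$ from the north, south and west, and fires. It receives $+1$ from its eastern neighbor $j$ if $\kappa(j)=1$, and $-1$ if $\kappa(j)=-1$. If $\kappa(j)=0$, the row is mixed and its right end is white, so $i$ again receives $-1$. Its estimate is therefore $f(i)$. ∎

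Now let $B$ have a two-run boundary. A chord is *separating* if there are two changes on each side of it. Equivalently, its ends lie in two different runs of the same color. Let $X\subseteq\Lambda$ index the separating columns and $Y\subseteq\Lambda$ the separating rows, and write $w=|X|$ and $h=|Y|$.

The set $X$ is the interval between the second and third smallest abscissae of the changes, and all its columns have one color. The same holds for $Y$ with ordinates. If the columns of $X$ are black, then every white row is separating, since it crosses them.

**Definition 3.** A two-run boundary is *contested* if $X$ and $Y$ are nonempty and have different colors. It is *generic* if $|w-h|\ge2$ and the six numbers consisting of $0$, $N/2$ and the four offsets differ pairwise by at least $6$.

Genericity fails only when one of finitely many nonconstant affine functions of the positions of the changes lies in a bounded range. This accounts for $O(N^3)$ of the $2\binom{4N}{4}$ two-run boundaries. For a generic boundary, $w\ge6$ unless three changes lie on one vertical side, in which case $w=0$. The corresponding statement holds for $h$, so $X$ and $Y$ are not both empty.

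Suppose $X$ is nonempty and black. Painting a column $c\in X$ black cuts $B$ into two rectangles with one-run boundaries, one of which may be empty. Their functions $\kappa$ do not depend on $c$. Indeed, $\kappa=1$ on all columns of $X$, and elsewhere $\kappa$ is computed with the row end beyond $X$ replaced by black. Let $o^X$ be the function on $B$ obtained from this $\kappa$ by (2). Define $o^X$ for white columns, and $o^Y$, in the same way. For a contested boundary, $o^X$ and $o^Y$ have strictly opposite signs on $X\times Y$.

**Proposition 4.** *Let the boundary be generic. If it is uncontested and $X\neq\emptyset$, or if it is contested and $w>h$, then $o^*=o^X$. The same holds with rows and columns exchanged.*

*Proof.* Let $X$ be black, let $O_0$ be the number of mixed chords, and let $h'$ be the number of white rows. Then $h'=h$ if the boundary is contested and $h'=0$ otherwise, so $w\ge h'+2$.

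Fix $c\in X$ and consider the colorings in which column $c$ is entirely black. By (1) and Lemma 2, their least cost is the number of mixed columns plus the number of white pixels on the two vertical sides. This equals $O_0+2h'$. Among these colorings, the local solution at any site outside column $c$ is $o^X_i$, and $|o^X_i|\le4$.

A coloring in which no column of $X$ is entirely black costs at least $O_0+2w\ge O_0+2h'+4$. It therefore improves neither $O_i^*(+1)$ nor $O_i^*(-1)$. Minimizing over $c\in X$ gives the result. ∎

So in a contest the *larger* family of chords should win. The algorithm uses a different rule. Call $X$ *central* if $\min X<0<\max X$, and put $\|X\|=\max_{a\in X}|a|$. Use the same terms for $Y$.

**Definition 5 (Selection rule).** For a generic contested boundary, one of $X$ and $Y$ is *selected* as follows.

- **(S1)** If exactly one is central, it is selected.
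- **(S2)** If both are central, the one with the larger $\|\cdot\|$ is selected.
- **(S3)** If neither is central, then $X\times Y$ lies in one quadrant. Consider the two sides that meet at the corner of that quadrant. On the horizontal side, let $d_X$ be the distance from the midpoint to the run containing the ends of $X$, with $d_X=0$ if that run covers the midpoint. Define $d_Y$ in the same way on the vertical side. The family with the smaller distance is selected.

We check in Section 5 that no ties occur. Our main result is the following.

**Theorem 6.** *For every generic two-run boundary, the messages converge within $5N$ iterations.*

1. *If the boundary is uncontested, the estimates converge to $o^*$.*
2. *If it is contested, they converge to $o^X$ or $o^Y$ according as $X$ or $Y$ is selected. Thus they converge to $o^*$ if the larger family is selected. Otherwise the limit has the wrong sign at every site of $X\times Y$.*
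3. *As $N\to\infty$, the fraction of all two-run boundaries for which the estimates converge to $o^*$ tends to $231/256$. The fraction for which they converge with a wrong sign tends to $25/256$.*

For example, let the boundary be black from slightly below the horizontal midline upward. Let it be white elsewhere, except for a short black run around the bottom midpoint. Every global solution leaves this short run isolated, but by (S1) the algorithm joins it to the top.

The next result concerns boundaries with any number of runs. The *middle pixels* are those at distance less than $2$ from the midpoint of their side. There are twelve if $N$ is odd and sixteen if $N$ is even. The *end pixels* are the first and last pixels of the top and bottom sides, four in all.

**Theorem 7.** *Let $N\ge5$ and suppose the middle pixels are black. Whatever the other pixels are, the messages converge within $3N$ iterations and every limiting estimate is nonnegative. If the end pixels are also black, every limiting estimate is positive. In particular:*

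1. *If $N$ is large and these are the only black pixels, the limit has the wrong sign at every site.*
2. *Let the pixels be black independently with a fixed probability $\varepsilon\in(0,\frac12)$. With probability at least $(1-o(1))\varepsilon^{20}$, the algorithm declares every site black although this is not a global solution.*

Finally, some boundaries must be excluded from Theorem 6.

**Proposition 8.** *If $N\ge3$ is odd, the horizontal sides are black and the vertical sides are white, then the estimates do not converge.*

## 4 Waves and sealed stripes

We measure *time* by $t=n-\frac{N-1}{2}\in\mathbb Z+\rho$. The *phase* of the site $(a,b)$ at time $t$ is $t+a-b$. A site at time $t$ has the same phase as its southern and eastern neighbors at time $t-1$. By the voting rule, the property of receiving $+1$ from the south and east travels northwest at constant phase.

**Lemma 9 (First arrival).** *Before time $\tau(a,b)=-\max(|a|,|b|)$, the site $(a,b)$ receives only zeros. At time $\tau(a,b)$, it receives from the direction of each nearest side the color of its chord end on that side. From the other directions it receives zero.*

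*Proof.* Induct on $\tau$. The only neighboring sites with smaller $\tau$ are those in the direction of a nearest side. Each of them has that side as its unique nearest side, so it passes on its single nonzero message. ∎

**Lemma 10 (Timed Forward Convergence).** *Suppose the bottom pixels $\ge a$ and the right pixels $\le b$ are black, and put $\mu=\min(b,-a)$. Then $(a,b)$ receives $+1$ from the south and east at every time $t>\mu$ at which its phase exceeds $\min(0,\mu)$.*

*Proof.* We show by induction on $t$ that such a site sends $+1$ north and west whenever $t\ge\mu$ and its phase exceeds $\min(0,\mu)$.

If $t>\mu$, its southern and eastern neighbors either are black pixels or satisfy the same conditions at time $t-1$. So it receives $+1$ from both, which proves the induction step and the lemma.

If $t=\mu$, assume by symmetry that $\mu=b\le-a$. The phase condition reads $a>\min(0,b)$, which forces $b<0$ and $b<a\le-b$. The nearest sides are then the bottom and possibly the right, and Lemma 9 applies. ∎

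The next lemma needs no black corner. In return, its conclusion holds only for a limited range of phases.

**Lemma 11 (Ladder).** *Let $p\in\Lambda$ and $q=\max(|p|,|p+1|)$. Let $a\le p$, and suppose the bottom pixels from $\min(a,p-1)$ to $p+2$ are black. If $b\le-q-1$, then $(a,b)$ receives $+1$ from the south and east whenever its phase lies in*
$$[\,p+1,\ p+2|b|-2q\,].$$

*Proof.* The interval grows as $b$ decreases, so the voting rule reduces the statement to the case $a=p$. Call $(p,b)$ and $(p+1,b)$ *partners*, and call $s=t-b$ their *age*. At age $0$, by Lemma 9, each sends $+1$ north and sideways, and $0$ south. We prove two claims for both partners, in all rows $b\le-q-1$, by induction on $t$.

1. For $1\le s\le2|b|-2q$, the site receives $+1$ from the south and from its partner.
2. For $1\le s\le2|b|-2q-1$, its other two incoming messages have nonnegative sum.

The two claims together imply that the site fires at the ages in claim 2. Claim 1 follows by considering the partner at age $s-1$ and the southern neighbor at age $s$. For $s\ge3$, claim 2 holds because the northern neighbor fired at age $s-2$.

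It remains to prove claim 2 for $s=1,2$. Note that $s=2$ requires $|b|\ge q+2$. In both cases the message from the north is $0$, by Lemma 9. Let $j$ be the outer neighbor, in column $p-1$ or $p+2$. It suffices to show that at age $s-1$ the site $j$ receives $0$ from the north and $+1$ from the south, since it then sends a nonnegative message inward.

Lemma 9 gives this, except for the message from the south at age $1$. For that message, induct upward along the column of $j$. At age $1$, each site of this column up to row $b$ receives $+1$ from the south and from its inner neighbor, and so sends $+1$ north.

Claim 1 for $(p,b)$ is the assertion of the lemma. ∎

Call a column *sealed* if all its sites fire at every time $t\ge2N$.

**Lemma 12 (Sealing).** *Let $L$ consist of two adjacent black columns. Suppose each $i\in L$ fires at times $T(i)$ and $T(i)+1$, where $T\le2N$ and $|T(i)-T(j)|\le1$ for neighbors $i,j\in L$. Then both columns are sealed.*

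*Proof.* We show by induction on $t$ that $i$ fires at all times $t\ge T(i)$. Three neighbors of $i$ are black pixels or sites of $L$. If $t\ge T(i)+2$, each such site $j$ fires at time $t-1\ge T(j)$, so $i$ fires at time $t$. ∎

We now give two ways in which a stripe becomes sealed. In the first, a wave from a ladder meets the messages from a black corner.

**Lemma 13 (Corner).** *Let $c,p,\lambda\in\Lambda$ satisfy $p\le-\frac12$, $c\le p-2$ and $\lambda\le p-2$. Suppose the bottom pixels from $c$ to $p+2$, the top pixels $\le c+1$, and the left pixels $\ge\lambda$ are black. Then columns $c$ and $c+1$ are sealed.*

*Proof.* Put
$$T_0=3p-c-\lambda-2,\qquad T(a,b)=T_0+|b-\lambda|\le 2N.$$
Let $a\in\{c,c+1\}$, and consider $(a,b)$ at times $T(a,b)$ and $T(a,b)+1$.

If $b\le\lambda$, its phase lies in $[3p+2|b|-2,\ 3p+2|b|]$. Here $q=-p$ and $|b|\ge2-p$, so this is within the range of Lemma 11. The site receives $+1$ from the south and east.

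If $b\ge\lambda$, apply Lemma 10 rotated by a half turn. It shows that the site receives $+1$ from the north and west at all times $t>\max(a,2a-b)$. Our times qualify, because $T_0\ge p+2>a$ and $T_0\ge2c+4-\lambda>2a-b$.

Hence the two sites in row $\lambda$ fire. Moving away from row $\lambda$, each site receives a third $+1$ from its neighbor in the previous row, which fired one step earlier. So it fires too, and Lemma 12 applies. ∎

In the second, two waves collide on the horizontal midline. There is no slack in their timing, so the exact range in Lemma 11 is needed.

**Lemma 14 (Center).** *Let $u\in\Lambda$ with $u\ge5$, and suppose the top and bottom pixels in $[-u,2]$ are black. Suppose the black run containing these bottom pixels continues around one of the two lower corners and covers the pixels $\le3-u$ of that vertical side. Suppose the mirror-image condition holds at the top, for either upper corner. Then columns $-u$ and $1-u$ are sealed.*

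*Proof.* Fix $\gamma\in\{\rho-1,\rho\}$. Say that an event at $(a,b)$ happens *on time* if it happens at time $|a|+|b|+\gamma$. By Lemma 12, it suffices to show that every site of the two columns fires on time, for both values of $\gamma$.

*Step 1. If $-u\le a\le\rho-2$ and $b\le\rho$, then $(a,b)$ receives $+1$ from the south on time.*

This is clear if the southern neighbor is a pixel. Otherwise it suffices to show that this neighbor receives $+1$ from the south and east one step earlier.

If $b<0$, the neighbor then has phase $2|b|+\gamma$. Apply Lemma 11 with $p=-\rho$ and $q=1-\rho$. Its range in row $b-1$ is $[1-\rho,\ 2|b|+\rho]$, which contains that phase.

If $b=\rho$, the neighbor lies in row $\rho-1$ and has phase $\gamma$. Consider the sites in rows $\le\rho-1$, each at the time when its phase is $\gamma$. In column $\gamma$ this is the time of first arrival. By Lemma 9, the sites there send $+1$ west, with one possible exception treated below. By the voting rule, the sites in columns $-u,\dots,\gamma-1$ then receive $+1$ from the south and east, as required.

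The exception is $(\frac12,-\frac12)$ when $\gamma=\frac12$, which is only known to send a nonnegative message west. In that case $(-\frac12,-\frac12)$, at time $\frac12$, receives $+1$ from the south and a nonnegative message from the east. Its message from the north is also nonnegative, by Lemma 9 applied to $(-\frac12,\frac12)$. So it still sends $+1$ west, and the argument continues unchanged.

By reflection, the sites with $-u\le a\le\rho-2$ and $b\ge-\rho$ receive $+1$ from the north on time.

*Step 2. Let $-u\le a\le\rho-2$. On time, the site $(a,b)$ receives $+1$ from both north and south if $|b|\le|a|-2+2\rho$, and fires if $|b|\le|a|-3+2\rho$.*

Induct on $|a|$. For $|a|=2-\rho$, only the sites with $|b|=\rho$ are involved, and Step 1 covers them. For larger $|a|$, the sites with $|b|\le|a|-3+2\rho$ receive $+1$ from the east on time, by the induction hypothesis and the voting rule. Those with $|b|=\rho$ therefore fire.

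Now move away from the midline. Each site receives $+1$ from its inner vertical neighbor, which has just fired, and from its outer vertical neighbor, by Step 1. This gives both assertions.

*Step 3.* By Step 2, the sites of columns $-u$ and $1-u$ with $|b|\le u-4$ fire on time. Let $(a,b)$ be a site of these columns with $b\le3-u$. Apply Lemma 10 at the black lower corner. For the right corner we have $\mu=b<0$, and the phase on time is $2|b|+\gamma>0$. For the left corner, the mirrored conditions hold because the time is positive and $a,b<0$.

In either case $(a,b)$ receives $+1$ on time from the south and from one horizontal neighbor. By downward induction it also receives $+1$ from the north, so it fires. The upper half is symmetric. ∎

## 5 Proof of Theorem 6

Suppose that some black separating column $c$ fires at every iteration $n\ge3N-1$, as a sealed column does. Apply Lemma 2 to the rectangles on its two sides. All messages converge within $5N$ iterations, and the estimates outside column $c$ converge to $o^X$. The other columns of $X$ then also fire forever. Cutting along one of them instead identifies the limit on column $c$ as $o^X$ too.

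By symmetry and Proposition 4, parts 1 and 2 therefore follow once we find such a column in each case below. Throughout, $X$ is nonempty and black.

### 5.1 Uncontested boundaries

There is no white row. Fix $c\in X$. One white run lies on each side of column $c$. Let $J_1$ and $J_2$ be the sets of rows whose left end and right end, respectively, are white. These are disjoint intervals.

Suppose one of them, say $J_1$, is empty. The left white run then lies within one horizontal side, say the bottom. By Lemma 1, every site of column $c$ receives $+1$ from the north and west from iteration $2N-2$ on. The lowest site also receives $+1$ from its pixel, so it fires, and firing spreads up the column.

Otherwise, assume $J_1$ lies below $J_2$. By Lemma 1, from iteration $2N-2$ on, the sites of column $c$ above $J_1$ receive $+1$ from the north and west. Its remaining sites receive $+1$ from the south and east. The two sites where these parts meet send $+1$ to each other, so both fire, and firing spreads to both ends.

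In either case the column fires at every iteration $n\ge3N-1$.

### 5.2 Contested boundaries

Around the boundary we meet, in order, the bottom ends of $X$, the right ends of $Y$, the top ends of $X$, and the left ends of $Y$. Each of the four *corner arcs* between them contains exactly one change. Every row outside $Y$ has a black end. This gives the following observation.

> (†) If there is a row immediately above $Y$, then the black run containing the top ends of $X$ continues around an upper corner and reaches that row. The mirror-image statement holds below $Y$.

We first exclude ties. In (S2), each of $\|X\|+\frac12$ and $\|Y\|+\frac12$ is an offset or $N/2$. They cannot both be $N/2$, since the change on some corner arc would then lie on both a vertical and a horizontal side.

In (S3), take the southwest quadrant. If $d_X=0$, the change that bounds $X$ on the right lies on the top side, and so belongs to the northeast arc. If $d_Y=0$, the change on that arc lies on the right side. So $d_X$ and $d_Y$ are not both zero. In both (S2) and (S3), genericity now shows that the compared quantities differ by at least $6$.

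We may assume that $X$ is selected.

*Case (S1).* Reflect so that $Y$ lies below the midline, and so that the corner given by (†) above $Y$ is the northwest one. By genericity, $X\supseteq\Lambda\cap[-5,5]$ and $\max Y<-6$. Apply Lemma 13 with $p=\rho-1$ and $c=\lambda=\rho-3$.

*Case (S2).* Put $u=\|X\|$ and reflect so that $\min X=-u$. Then $u\ge5$, $X\supseteq\Lambda\cap[-u,2]$, and $\|Y\|\le u-6$. Observation (†), used above and below $Y$, supplies the remaining hypotheses of Lemma 14.

*Case (S3).* Reflect so that $X\times Y$ lies in the southwest quadrant. Since $d_Y\ge d_X+6>0$, the change on the northwest arc lies on the left side. Hence the left pixels $\ge\lambda:=\frac12-d_Y$ and the top pixels $\le\max X$ are black.

Let $c=\min X$, and let $p$ be the largest element of $\Lambda$ with $p\le-d_X-\frac52$. The bottom pixels from $c$ to $p+2$ are black, and $p\ge-d_X-3$. Since $w\ge6$ and $d_Y\ge d_X+6$, both $c$ and $\lambda$ are at most $-d_X-\frac{11}{2}\le p-2$. Apply Lemma 13.

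In each case a column of $X$ is sealed. This proves parts 1 and 2.

### 5.3 The fraction of failures

Rescale each side to $[-1,1]$. The nongeneric boundaries are negligible, and failure is described by finitely many linear inequalities. The limiting fraction is therefore the probability of failure when the four changes are independent and uniform on the perimeter.

Let $S$ be the event that the boundary is contested and $X$ is selected. Let $M$ be the event that it is contested and $w>h$. Failure is the event $S\triangle M$. In a contested boundary, each corner arc has its change on one of its two sides. Up to symmetry this leaves four types.

*Type A: two changes on each of two opposite sides,* say the top and bottom. Then $Y=(-1,1)$, which is both larger and selected. There is no failure.

*Type B: bottom changes $a_1<a_2$, a top change $a_3$, and a right change $b$.* With its symmetric images, this type has probability $96/256$. Its parameter space has volume $8$. The boundary is contested when $a_3<a_2$, and then $X=(\max(a_1,a_3),a_2)$ and $Y=(-1,b)$. By Definition 5, $X$ is selected exactly when $b<0<a_2$ and $a_1<-b$. Writing $a=a_2$ and $e=-b$,
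$$\operatorname{vol}S=\int_0^1\!\!\int_0^1(1+a)(1+\min(a,e))\,de\,da=\tfrac{49}{24},$$
$$\operatorname{vol}M=\iint_{-1<b<a<1}(a-b)^2\,db\,da=\tfrac43,\qquad \operatorname{vol}(S\cap M)=\int_0^1\!\!\int_0^1(a+e)^2\,de\,da=\tfrac76.$$
The conditional probability of failure is $\frac18\left(\frac{49}{24}+\frac43-\frac73\right)=\frac{25}{192}$.

*Type C: bottom changes $a_1<a_2$, a left change $b_1$, and a right change $b_2$.* This type has probability $48/256$, and its parameter space has volume $8$. It is always contested, with $X=(a_1,a_2)$ and $Y=(-1,\min(b_1,b_2))$. The event $S$ is the disjoint union of
$$\{a_1<0<a_2,\ \min(b_1,b_2)<0\},\qquad\{b_1<a_2<0\},\qquad\{b_2<-a_1<0\}.$$
These have volumes $3$, $\frac23$ and $\frac23$. Also
$$\operatorname{vol}M=\int_0^2(2-w)(4w-w^2)\,dw=4.$$
The first part of $S$ meets $M$ in volume $\int_0^1w(4w-w^2)\,dw+\frac32=\frac{31}{12}$. With $z=1+a_2$, the second meets $M$ in volume
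$$\int_0^1\!\!\int_0^z\big(2w+(z-w)w\big)\,dw\,dz=\tfrac38,$$
and so does the third. The conditional probability of failure is $\frac18\left(\frac{13}{3}+4-\frac{20}{3}\right)=\frac5{24}$.

*Type D: one change on each side.* This type has probability $24/256$. The sets $X$ and $Y$ are independent intervals with uniform endpoints. Exchanging the heights of the left and right changes preserves both intervals and reverses the color of $Y$. So the boundary is contested with probability $\frac12$, independently of $X$ and $Y$. Each interval is central with probability $\frac12$.

- If both are central, order the four offsets as $U_1<\dots<U_4$. The family with offset $U_4$ is selected. It is the smaller family exactly when its other offset is $U_1$ and $U_4-U_3<U_2-U_1$. This has probability $\frac13\cdot\frac12=\frac16$.
- If exactly one is central, failure means $V_1+V_2<|V_3-V_4|$ for independent uniform variables on $(0,1)$. This has probability $\frac12\mathbb E(V_3-V_4)^2=\frac1{12}$.
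- If neither is central, one of $d_X,d_Y$ is zero. Which one depends only on the quadrant and on the order of the changes on opposite sides. Given these, $w$ and $h$ are independent and identically distributed, so failure has probability $\frac12$.

The conditional probability of failure is $\frac12\cdot\frac14\left(\frac16+\frac1{12}+\frac1{12}+\frac12\right)=\frac5{48}$.

Summing over the types gives
$$\frac{96}{256}\cdot\frac{25}{192}+\frac{48}{256}\cdot\frac5{24}+\frac{24}{256}\cdot\frac5{48}=\frac{25}{256}.$$
This proves part 3. ∎

## 6 Proofs of Theorem 7 and Proposition 8

*Proof of Theorem 7.* Put $k=1+\rho$ and consider the cross $Z=\{(a,b)\in B:\min(|a|,|b|)\le k\}$. It consists of a *core*, where $|a|,|b|\le k$, and four *arms*. In the lower arm, call $(a,b)$ an *edge site* if $|a|=k$ and an *inner site* otherwise. We claim that the following hold, together with their rotations.

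1. All messages between sites of $Z$ are nonnegative.
2. At times $t\ge b$, each site $(a,b)$ of the lower arm sends $+1$ north, and each inner site also sends $+1$ east and west.

Induct on $t$. All four neighbors of a core site lie in $Z$, so it sends nonnegative messages. For an arm site at times $t\le b$, use Lemma 9. At later times an arm site receives $+1$ from the south. An inner site receives nonnegative messages from its other neighbors, which gives its part of both claims. An edge site receives $+1$ from its inner neighbor and a nonnegative message from the north. So it sends $+1$ north and outward, and nonnegative messages inward and south. This proves the claims.

A site that receives only nonnegative messages, two of them $+1$, fires. Every site on the rim of the core receives $+1$ from an arm from time $-k$ on, and each core corner receives $+1$ from two arms. So firing spreads from the core corners along the rim and into the core. It then spreads along the arms, where a $+1$ from the direction of the core makes each site fire. From iteration $N+2$ on, all of $Z$ fires. Every site of $Z$ then receives at least three messages $+1$.

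Now consider the southwest component of $B\setminus Z$. From iteration $N/2$ on, the edge sites send it $+1$ along its top and right sides. By Lemma 1, after at most $N$ more iterations each of its sites receives $+1$ from the north and east.

Such a site sends $+1$ south and west. To the north and east it sends $\operatorname{sign}(1+\alpha+\beta)$, where $\alpha$ and $\beta$ are its messages from the south and west. By induction on the distance from the corner of $B$, these become constants in $\{\pm1\}$ within $N$ further iterations. The site then sends $\max(\alpha,\beta)$ north and east, and its estimate is $2+\alpha+\beta\ge0$. If the end pixel at this corner is black, the same induction gives $\max(\alpha,\beta)=1$ at every site, so the estimates are positive. The other three components are symmetric.

For part 1, suppose a global solution has a connected component $D$ of black sites, adjacent to $r\le20$ black pixels. Whitening $D$ cannot lower the cost, so the perimeter of $D$ is at most $2r\le40$. For large $N$, the set $D$ is therefore adjacent to black pixels of only one side. It meets at least $r$ chords perpendicular to that side and at least one parallel to it. So its perimeter is at least $2r+2$, a contradiction. The unique global solution is thus all white, and $o_i^*<0$ everywhere.

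For part 2, the middle and end pixels are all black with probability at least $\varepsilon^{20}$. Given this, most pixels are white with probability $1-o(1)$. The all-white coloring then has fewer odd bonds than the all-black one. ∎

*Proof of Proposition 8.* The messages are preserved by reflection in the axes and negated by reflection in the diagonals. Suppose that at time $t$ the site $(0,-1)$ sends $\sigma=\pm1$ north, east and west. By Lemma 9, this holds for $t=-1$ with $\sigma=1$.

At time $t+1$, the center receives $-\sigma$ from the east and west, so it sends $-\sigma$ south. The site $(-1,-1)$ receives opposite messages from the south and west, and $-\sigma$ from the north, so it sends $-\sigma$ east. Likewise $(1,-1)$ sends $-\sigma$ west.

At time $t+2$, the site $(0,-1)$ therefore receives $-\sigma$ from three neighbors. Its estimate has sign $-\sigma$, and it sends $-\sigma$ in all directions. So the sign of its estimate reverses every two iterations. ∎

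## References

[1] Y. Wang, M. G. Reyes, and D. L. Neuhoff, "Correct convergence of Min-Sum loopy belief propagation in a block interpolation problem," arXiv:1702.06391, 2017.

[2] M. G. Reyes, "Cutset based processing and compression of Markov random fields," Ph.D. dissertation, University of Michigan, 2011.

[3] M. G. Reyes, D. L. Neuhoff, and T. N. Pappas, "Lossy cutset coding of bilevel images based on Markov random fields," *IEEE Transactions on Image Processing*, vol. 23, no. 4, pp. 1652–1665, 2014.

[4] Y. Weiss and W. T. Freeman, "On the optimality of solutions of the max-product belief-propagation algorithm in arbitrary graphs," *IEEE Transactions on Information Theory*, vol. 47, no. 2, pp. 736–744, 2001.

[5] D. Tarlow, I. E. Givoni, R. S. Zemel, and B. J. Frey, "Interpreting graph cuts as a max-product algorithm," arXiv:1105.1178, 2011.

[6] F. Koehler, "Fast convergence of belief propagation to global optima: Beyond correlation decay," arXiv:1905.09992, 2019.

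[7] V. Spirin, P. L. Krapivsky, and S. Redner, "Fate of zero-temperature Ising ferromagnets," *Physical Review E*, vol. 63, 036118, 2001.
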